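# Agents Who Talk When They Meet: Polynomial-Time Concurrent Learning in Episodic POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents who act at the same time in an unknown finite episodic partially observable Markov decision process (POMDP). No agent ever sees the hidden state, but agents who occupy the same state can exchange messages. We give a polynomial-time algorithm that learns, with high probability, a protocol whose reward per agent is at least $V^*-Q/n$. Here $V^*$ is the value of the best history-dependent policy of a lone agent, and $Q$ is polynomial in the size of the POMDP and in $\log n$. The algorithm needs no observability, decodability or mixing assumption, and no planning oracle. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time method improves the exponent of $n$, even with a known model and central control. Under the same hypothesis, the loss cannot decay as any power of $n$ if meetings are disclosed only after the episode.

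## 1 Introduction

Concurrent reinforcement learning asks what a society of agents gains by acting in one environment at the same time. The usual answer is data. For fully observed MDPs, Chen et al. [1] give per-agent regret bounds for concurrent Thompson sampling that decrease as $n^{-1/2}$. A lone agent could match this gain by running for $n$ times as many episodes.

Under partial observability, more data is not enough. Learning a POMDP can take exponentially many episodes [5], and planning in a known POMDP is PSPACE-hard [6]. Pooling the trajectories of polynomially many agents removes neither obstacle.

Simultaneous agents have another resource, which is that they can run into each other. We show that if they may talk when this happens, a society of polynomial size can nearly match the best lone agent in every finite episodic POMDP, in polynomial time.

### 1.1 Our Contributions

**Upper bound:** Our algorithm loses at most $Q/n$ per agent and per episode after training (Theorem 3.1). The loss of the whole society therefore grows only polylogarithmically with its size. During an episode, agents communicate only face to face.

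**Lower bound:** Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, a loss of $Q/n^{1+\gamma}$ is impossible in polynomial time for every $\gamma>0$ (Theorem 4.1). In this sense, the society size that makes accuracy $\varepsilon$ tractable scales as $1/\varepsilon$.

**Technique:** A meeting can partly recognize its state by counting where its members came from. Such frequencies are accurate only to about $n^{-1/2}$, so similar states have to be grouped into cells. A lone agent may still profit, by an amount of that order, from small imbalances inside the cells. Finding the best way to do so is again a POMDP planning problem.

We handle the imbalances with short messages, whose expectations track every imbalance that a lone agent can create. A linear program over these messages relaxes the planning problem. The society can carry out any solution of the program with an error that is quadratic in the noise. This gives $1/n$ in place of $n^{-1/2}$.

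### 1.2 Related Work

Concurrent learning with observed states is studied in [1–4]. The idea that co-location can replace state labels is due to Bender and Slonim [12], whose two robots learn an unlabeled strongly connected directed graph in polynomial time. Their dynamics are deterministic, so planning is easy once the graph is known.

For POMDPs, revealing conditions give polynomial sample complexity without efficient computation [7]. Observability gives quasipolynomial time [8], and even planning in observable POMDPs needs quasipolynomial time under the Exponential Time Hypothesis [9]. Lee et al. [10] treat all tabular POMDPs when states are revealed in hindsight, using a planning oracle. Guo et al. [11] use repeated observations in hindsight and require distinguishable emissions. We assume nothing about the kernel and obtain polynomial time. In exchange we need a society whose members meet during the episode, and Theorem 4.1(b) shows that hindsight cannot replace this.

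Several of our tools adapt known ideas:

- The cells are a noisy form of exact lumpability [13] and colour refinement [14]. They are also related to backward kinematic inseparability [15].
- The messages propagate as in marginalized importance sampling [16], and are compressed by canonical correlation between two views [17].
- The rounding step builds on the reduction of policies to occupancy measures [18] and on the performance difference identity [19].
- The outer loop grows an optimistic policy cover, as in [20].
- The lower bound dilutes a reduction of Papadimitriou and Tsitsiklis [6].

## 2 Problem Formulation

**Environment:** A POMDP with horizon $H$ has disjoint layers of hidden states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, each of size at most $S$. It has $A$ actions and $O$ observations. Playing $a$ in $s\in\mathcal S_h$ produces an observation $o$ and a state $s'\in\mathcal S_{h+1}$ with probability $P(o,s'|s,a)$, and pays $r(o)\in[0,1]$. A random initial state can be modeled by one extra step.

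The learner knows $S,A,O,H$ and the rational rewards $r$. The kernel $P$ is unknown and arbitrary. A *solo policy* chooses actions from one agent's own past actions and observations. We write $V^*$ for the largest expected total reward of a solo policy.

**Society:** In each episode, $n$ numbered agents start at $s_1$ and move simultaneously. Their transitions are independent given their states and actions. In every layer, the agents who share a hidden state form a *meeting*. They may exchange messages, choose their actions and announce those actions to each other. A meeting is never told the name of its state. Records may be pooled between episodes.

**Performance:** A *protocol* $\sigma$ tells the agents how to talk and act during one episode. Its value $V(\sigma)$ is the expected total reward, averaged over the agents. The per-agent regret over $K$ episodes is
$$\mathrm{Regret}(K,n)=KV^*-\frac1n\,\mathbb E\Big[\sum_{k=1}^K\sum_{i=1}^n\sum_{h=1}^H r(o^i_{kh})\Big].$$

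Meetings do not make the state observable. Suppose each agent moves to one of two states with equal probability, observes nothing, and must then name its state. Every society succeeds with probability $1/2$, while an agent who sees the state always succeeds. The fully observed optimum is therefore not an attainable benchmark.

## 3 Algorithm and Performance Bound

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C$. Set
$$\iota=\lceil C\log(2nSAOH/\delta)\rceil,\qquad \rho=\frac1{10H},\qquad w=6S\sqrt\iota,\qquad B=2S^2O(31Hw)^2 .$$

The agents are assigned to *cohorts* in order of their numbers. Each cohort is guided by the earlier cohorts, which form its *crowd*. An assigned agent starts every episode *active* and may later become inactive, after which it acts arbitrarily. Unassigned agents are ignored.

We describe how one cohort is added. Let $N(s,a)$ be the number of active crowd agents who play $a$ at $s$ in an episode.

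### 3.1 The Map

Run the crowd for one *survey* episode. We group its meetings into *cells*, layer by layer, starting with the cell $\{s_1\}$. A cell is thus a set of hidden states, although the learner does not know their names.

For a cell $c$ in layer $h\le H$, use the survey counts to define
$$D(c,a)=\max\Big\{0,\Big\lfloor \tfrac1{32}\min_{s\in c}N(s,a)-\iota\Big\rfloor\Big\},\qquad b(c,a)=\frac{B}{D(c,a)+1}.$$
In any episode, the *couriers* of $(s,a)$, for $s\in c$, are the $D(c,a)$ lowest-numbered active crowd agents who play $a$ at $s$. A courier reports $(c,a,o)$ at its next meeting, even if that move makes it inactive.

Let $M_{c,a,o}(s')$ be the number of reports $(c,a,o)$ delivered at $s'$. The *signature* of $s'$ is the vector $\big(\sqrt{M_{c,a,o}(s')}\big)_{c,a,o}$. It is zero if no courier arrives.

The survey signatures of layer $h+1$, together with the zero vector, are called *templates*. Join two templates if their $\ell_\infty$ distance is at most $4\sqrt\iota$. The states in the component of zero are *blank*, and the other components are the cells of layer $h+1$. In later episodes, a meeting adopts the component of a template within $2\sqrt\iota$ of its signature. If there is none, it declares itself blank.

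For $e=(c,a,o,c')$, let $M_e$ be the survey value of $M_{c,a,o}$ at one fixed state of $c'$. We call $e$ an *edge* if $\sqrt{M_e}\ge30Hw$, and then set
$$p_e=\frac{|c'|\,M_e}{|c|\,D(c,a)} .$$

### 3.2 The Messages

A meeting at $s\in c$ computes a row vector $Z_c(s)\in\mathbb R^S$, which its couriers carry onward. We put $Z_c=0$ if no edge enters $c$. For an edge $e=(c,a,o,c')$ and a function $f$ on $c$, define
$$(\hat T_ef)(s')=\frac{|c'|}{|c|\,D(c,a)}\sum f(\text{previous state of the courier}),$$
where the sum is over the couriers counted in $M_{c,a,o}(s')$. Let $\chi_e(s')$ be the indicator of $\big|\sqrt{M_{c,a,o}(s')}-\sqrt{M_e}\big|\le w$. The meeting at $s'\in c'$ can compute
$$Y_e(s')=\chi_e(s')\big((\hat T_eZ_c)(s'),\ (\hat T_e1)(s')-p_e\big)\in\mathbb R^{S+1}.$$
Let $Y(s')$ concatenate these rows over the edges entering $c'$.

We compress $Y$ back to $S$ coordinates, one layer at a time. During training, the next $D(c,a)$ active crowd agents at each $(s,a)$ act as a second set of couriers. They run a separate copy $Y',Z'$ of the recursion, on the same cells.

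Write $\langle\cdot\rangle$ for the average over the states of a cell, which can be computed without knowing their names. Run $L=128(S^2AO)^2\iota\,n^{12}$ episodes. Let $\hat\Sigma$, $\hat\Phi$ and $\bar Y_e$ be the empirical means of $\langle Y^\top Y\rangle$, of the symmetric part of $\langle Y^\top Y'\rangle$, and of $\langle Y_e\rangle$.

Put $R=(\hat\Sigma+2n^{-2}I)^{1/2}$. Let the columns of $U$ be the top $S$ orthonormal eigenvectors of $R^{-1}\hat\Phi R^{-1}$. With $W=R^{-1}U$ and $|\cdot|$ the Euclidean norm, define
$$Z_{c'}(s')=Y(s')W\cdot\mathbf 1\{|Y(s')W|\le n\}.$$
Finally, for $\theta\in\mathbb R^S$ and $x\in\mathbb R$, let $\xi$ be the column vector with $(\theta;x)$ in block $e$ and zeros elsewhere. Define the linear maps
$$\Gamma_e(\theta,x)=U^\top R\,\xi,\qquad \ell_e(\theta,x)=p_ex+\bar Y_e\,(\theta;x).$$

### 3.3 The Linear Program

For each cell $c$ in layers $1,\dots,H$ and each action $a$, the program has three variables. The mass is $x(c,a)\ge0$, the imbalance is encoded by $\theta(c,a)\in\mathbb R^S$, and $y(c,a)$ bounds the cost of that imbalance.

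In sums over edges, $(c,a,o,c')$ denotes the components of $e$. Write $x(c)=\sum_ax(c,a)$, and set
$$\beta(x)=\sum_{c,a}x(c,a)\,b(c,a),\qquad \Psi(x,\theta)=\sum_e r(o)\,\ell_e\big(\theta(c,a),x(c,a)\big).$$
The program maximizes $\Psi(x,\theta)+2H\beta(x)$ subject to $x(\{s_1\})=1$ and the following constraints. For every cell $c'$ in layers $2,\dots,H$,
$$x(c')=\sum_{e\text{ into }c'}p_e\,x(c,a),\qquad \sum_{a'}\theta(c',a')=\sum_{e\text{ into }c'}\Gamma_e\big(\theta(c,a),x(c,a)\big).\tag{3.1}$$
For every $(c,a)$ and every $t\in\{1,\tfrac12,\dots,2^{-\lceil\log_2n\rceil}\}$,
$$y(c,a)\ge x(c,a)/n^2,\qquad \|\theta(c,a)\|_\infty\le t\,x(c,a)+y(c,a)/t.\tag{3.2}$$
Lastly,
$$\sum_{c,a}y(c,a)\le 3H^2\beta(x)+30H^3SO/n.\tag{3.3}$$

**Rule of the new cohort:** Let $\bar\pi(a|c)=x(c,a)/x(c)$, chosen arbitrarily if $x(c)=0$. At $s\in c$, put $g_{c,a}(s)=Z_c(s)\theta(c,a)$. Let $\tilde g_{c,a}(s)$ be this number clipped to $[-\rho x(c,a),\rho x(c,a)]$. An active member plays $a$ with probability
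$$\hat\pi(a|s)=\bar\pi(a|c)+\frac{\tilde g_{c,a}(s)-\bar\pi(a|c)\sum_{a'}\tilde g_{c,a'}(s)}{x(c)}.\tag{3.4}$$
These numbers sum to one and lie within a factor $1\pm2\rho$ of $\bar\pi(a|c)$. The member becomes inactive at its first move that is not an edge. By (3.1), it is never active in a cell with $x(c)=0$.

**Algorithm 1: Concurrent POMDP Learning from Meetings**

```
Data: S, A, O, H, reward function r, number of agents n, confidence δ.
while some agent is unassigned do
    Run one survey episode and build the map (Section 3.1);
    for h = 1, ..., H do
        Run L episodes and fit the messages of layer h+1 (Section 3.2);
    end
    Solve the linear program (Section 3.3);
    Set m = ceiling of min { (D(c,a)+1) / x(c,a) : x(c,a) > 0 };
    Assign rule (3.4) to the next m agents, or to all who remain;
end
Output the protocol in which every cohort follows its own map and rule.
```

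The algorithm stops with an arbitrary protocol if a step is undefined, or if it would form more than $J=1+600HS^2A\,\iota\log(1+2n)$ cohorts.

**Theorem 3.1. (Polynomial-Time Bound under Arbitrary Dynamics)** There is a polynomial $Q$ in $S,A,O,H$ and $\log(2n/\delta)$ with the following property. For every POMDP and every $n$, Algorithm 1 uses at most $Qn^{12}$ episodes. With probability at least $1-\delta$, it outputs a protocol $\sigma$ with
$$V(\sigma)\ge V^*-Q/n .$$
Both the algorithm and $\sigma$ run in time polynomial in $n,S,A,O,H,\log(1/\delta)$ and the bit length of $r$. The protocol communicates only inside meetings.

**Corollary 3.2. (Worst-Case Regret Bound)** For a polynomial $Q$ in $S,A,O,H$ and $\log(2nK)$, a polynomial-time algorithm achieves, in every POMDP,
$$\mathrm{Regret}(K,n)\le Q\,\big(K/n+K^{12/13}\big).$$

The proofs are in Appendix A.

## 4 Computational Lower Bound

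A *controller* is a randomized algorithm that is given the full description of the POMDP and directs all $n$ agents centrally. It must run in time polynomial in $n$ and in the length of the description. Since it can simulate training episodes, the following theorem also covers polynomial-time learners.

**Theorem 4.1. (Optimality of the Exponent)** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $\gamma>0$, and let $Q$ be any polynomial in $S,A,O,H$ and $\log n$.

(a) No controller that sees all observations and meetings as they occur guarantees an expected reward per agent of at least $V^*-Q/n^{1+\gamma}$ for all POMDPs and all $n$.

(b) If meetings, or even hidden states, are disclosed only after the episode, then no controller guarantees $V^*-Q/n^{\gamma}$.

The proof is in Appendix B.

## 5 Conclusion

Talking at meetings lets a society nearly match, in polynomial time, a lone agent with unlimited computing power. The best exponent for the per-agent loss is that of $1/n$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

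The result uses synchronous episodes and exact detection of co-location. The polynomial $Q$ is large, and we do not claim that the training cost $n^{12}$ is optimal. Our benchmark is the best solo policy, and the best protocol for the society may earn more. Noisy meetings and the infinite-horizon case without resets are not treated here.

# Supplementary Material

## A Proof of the Upper Bound

We write $X\lesssim X'$ if $X$ is at most $X'$ times a fixed polynomial in $S,A,O,H,\iota$. The polynomial never depends on the cohort. We assume $n\ge400H^2SO$, since otherwise Theorem 3.1 holds for any protocol once $Q\ge400H^3SO$.

**Densities:** A function $f$ on a cell $c$ represents the measure $f(s)/|c|$. Put $\|f\|^2=\langle f^2\rangle$ and $\|f\|_1=\langle|f|\rangle$. An edge transports densities by
$$(T_ef)(s')=\frac{|c'|}{|c|}\sum_{s\in c}P(o,s'|s,a)f(s).$$
At most $SO$ edges leave a pair $(c,a)$. Summing over them gives
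$$\sum_e\|T_ef\|_1\le\|f\|_1 ,\tag{A.1}$$
and the same holds for $\hat T_e$.

**Profile of the crowd:** A cohort with $m$ members and solution $x$ contributes $m\,x(c,a)/|c|$ to $\Lambda(s,a)$, for each of its cells $c$ and each $s\in c$. The profile $\Lambda$ is the sum of these contributions over the crowd. We will show that, with high probability,
$$\Lambda(s,a)/4-\iota\le N(s,a)\le4\Lambda(s,a)+\iota\quad\text{for all }s,a.\tag{A.2}$$

**Sample tables:** Fix a map. Before an episode, draw $2D(c,a)$ independent outcomes from $P(\cdot,\cdot|s,a)$ for each $s\in c$ and each $a$. Give the $i$-th outcome to the $i$-th active crowd agent who plays $a$ at $s$, if there is one. These agents are determined before they move, so the law of the episode is unchanged.

From now on, $M,\hat T_e,Y,Y',Z$ denote the quantities computed from this table and the true cells, and $\mathbb E$ averages over the table. Thus $\hat T_e$ has mean $T_e$ and is independent of $Z_c$. Also, $Y'$ is an independent copy of $Y$.

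**Regular episodes:** An episode is *regular* for a map if its crowd satisfies (A.2) and every count $M=M_{c,a,o}(s')$ satisfies
$$|\sqrt M-\sqrt\mu|\le\sqrt\iota,\qquad\text{where }\ \mu=D(c,a)\sum_{s\in c}P(o,s'|s,a).$$
The same definition applies to the survey, with its observed counts.

A cohort is *well trained* if its survey and fitting episodes are regular, and all its estimates $\hat\Sigma,\hat\Phi,\bar Y_e$ are within $n^{-4}$ in operator norm of
$$\Sigma=\mathbb E\langle Y^\top Y\rangle,\qquad \Phi=\langle(\mathbb EY)^\top\mathbb EY\rangle,\qquad \mathbb E\langle Y_e\rangle .$$

### A.1 Useful Lemmas

**Lemma A.1. (Concentration).** Each of the following holds with probability at least $1-2e^{-\iota}$.

(a) If $M$ is a sum of independent indicators and has mean $\mu$, then $|\sqrt M-\sqrt\mu|\le\sqrt\iota$.

(b) If $M$ is a sum of adapted indicators whose conditional means add up to $\mu$, then $\mu/2-\iota\le M\le2\mu+\iota$.

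**Lemma A.2. (Properties of the map).** Suppose that the survey is regular.

(a) In every later regular episode, each state of each cell is occupied and each meeting identifies its component correctly. The messages computed by the agents equal those defined by the table.

(b) For each $(c,a)$, some $s\in c$ has $1+\Lambda(s,a)\le300\iota\,(D(c,a)+1)$.

(c) From any $s\in c$, action $a$ produces a move that is not an edge with probability at most $b(c,a)$.

(d) Every edge has $p_e\ge1/n$ and $|T_e1-p_e|\le\rho p_e$ pointwise. Summing over the edges that leave $(c,a)$,
$$\sum_e\frac{\|T_ef\|^2}{p_e}\le(1+\rho)\|f\|^2,\qquad \sum_e\frac{\|T_e1-p_e\|^2}{p_e}\le b(c,a).\tag{A.3}$$
For every table, these bounds also hold with $\chi_e\hat T_ef$ and $\chi_e(\hat T_e1-p_e)$ in place of $T_ef$ and $T_e1-p_e$.

By (d) and (A.1), the values $p_e$ leaving a pair sum to at most $1/(1-\rho)$. Hence every feasible $x$ has mass at most $(1-\rho)^{-H}\le1.2$ in each layer. Constraints (3.2) and (3.3) then give $|\theta(c,a)|\lesssim1$.

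The remaining lemmas concern a well-trained cohort.

**Lemma A.3. (Properties of the messages).** Every cell satisfies $\mathbb E\|Z_c\theta\|^2\le(1+\rho)|\theta|^2$. Let $e=(c,a,o,c')$ be an edge and $x\ge0$. Put $\theta'=\Gamma_e(\theta,x)$ and $f=x+\mathbb EZ_c\theta$. Then
$$|\theta'|\le\big(\mathbb E\|Y_e(\theta;x)\|^2\big)^{1/2}+2(|\theta|+x)/n,\tag{A.4}$$
$$\big\|p_ex+\mathbb EZ_{c'}\theta'-T_ef\big\|_1+\big|\ell_e(\theta,x)-\langle T_ef\rangle\big|\lesssim(|\theta|+x)/n.\tag{A.5}$$

**Lemma A.4. (Relaxation).** The linear program has a feasible point with
$$V^*-\Psi(x,\theta)-2H\beta(x)\lesssim1/n.$$

**Lemma A.5. (Rounding).** Fix a feasible point, and let an agent follow (3.4) with the messages defined by a table.

(a) For every table, the agent is active at $s\in c$ and plays $a$ with probability between $x(c,a)/(2|c|)$ and $2x(c,a)/|c|$.

(b) Let $\hat V$ be its expected reward, given the table, from the edges that it crosses while active. Then
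$$\Psi(x,\theta)-\mathbb E\hat V\lesssim\beta(x)+1/n.$$

### A.2 Proof of Lemma (A.1)

*Proof.* For every real $t$, the variable $\exp(tM-(e^t-1)\mu)$ has mean at most one. Markov's inequality with $t=\pm1$ gives (b).

For (a), optimizing over $t$ bounds either tail at level $k$ by $\exp(-[k\log(k/\mu)-k+\mu])$. Since $k\log(k/\mu)\ge2k-2\sqrt{k\mu}$, the bracket is at least $(\sqrt k-\sqrt\mu)^2$. □

### A.3 Proof of Lemma (A.2)

*Proof.* Let $N^\circ$ denote the survey counts.

**Part (a):** Applying (A.2) to both episodes gives
$$N(s,a)\ge (N^\circ(s,a)-\iota)/16-\iota.$$
This is at least $2D(c,a)$ whenever $D(c,a)>0$, so both sets of couriers exist.

Now argue by induction on the layer. A state's signature is within $2\sqrt\iota$ of its own template. Any template within $2\sqrt\iota$ of the signature is therefore joined to that template, so the component is correct. A state in a cell has a template of norm greater than $4\sqrt\iota$. Its signature is thus nonzero, and the state is occupied. The couriers' moves are the table entries, so the messages agree.

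**Part (b):** Choose $s\in c$ minimizing $N^\circ(s,a)$. Then
$$\Lambda(s,a)\le4(N^\circ(s,a)+\iota)\le128(D(c,a)+1)+132\iota .$$

**Part (c):** A component has diameter at most $4S\sqrt\iota$. Hence $\sqrt\mu\le w$ at a blank state, and $|\sqrt\mu-\sqrt{M_e}|\le w$ at every state of a cell $c'$.

If $D=D(c,a)\ge1$, an outcome $(o,s')$ that does not give an edge therefore has
$$P(o,s'|s,a)\le\mu/D\le(31Hw)^2/D.$$
Sum over at most $SO$ outcomes and use $1/D\le2/(D+1)$. If $D=0$, then $b(c,a)\ge1$.

**Part (d):** We have $p_e\ge1/n$ because $M_e\ge1$ and $|c|D\le n$. Next, $T_e1/p_e=\mu/M_e$, so
$$|T_e1/p_e-1|\le3w/\sqrt{M_e}\le\rho,\qquad (T_e1-p_e)^2/p_e\le9w^2p_e/M_e\le9w^2S/D .$$
Summing over the edges gives the second bound in (A.3).

By Cauchy–Schwarz,
$$(T_ef)^2\le (T_e1)\,T_e(f^2)\le(1+\rho)p_e\,T_e(f^2).$$
The first bound now follows from (A.1). The same computation applies to $\hat T_e$ wherever $\chi_e=1$, with $M$ in place of $\mu$. □

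### A.4 Proof of Lemma (A.3)

*Proof.* The accuracy of $\hat\Sigma$ gives
$$\Sigma+n^{-2}I\preceq R^2\preceq\Sigma+3n^{-2}I.$$
Hence $W^\top\Sigma W\preceq I$. Setting rows to zero cannot increase a second moment, so the first claim follows.

Let $\xi$ be as in Section 3.2, so that $Y\xi=Y_e(\theta;x)$. Then
$$|\theta'|^2\le|R\xi|^2\le\mathbb E\|Y\xi\|^2+3n^{-2}|\xi|^2 ,$$
which proves (A.4). Together with Lemma A.2(d) and the first claim, it also gives $|R\xi|\lesssim|\theta|+x$.

To prove (A.5), we bound three errors.

**Error from $\chi_e$:** Without this factor, $Y\xi$ equals $\hat T_e(x+Z_c\theta)-p_ex$. By independence, its mean is $T_ef-p_ex$. Its entries are $\lesssim n(|\theta|+x)$ in absolute value. By Lemma A.1(a), $\mathbb P(\chi_e(s')=0)\le2e^{-\iota}\le n^{-2}$. Thus
$$\|p_ex+\mathbb EY\xi-T_ef\|_1\lesssim(|\theta|+x)/n.$$
With the accuracy of $\bar Y_e$, this bounds the second term in (A.5).

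**Error from compression:** We have $Y\xi-YW\theta'=YR^{-1}v$, where $v=(I-UU^\top)R\xi$. The matrix $\Phi$ has rank at most $|c'|\le S$, and
$$\|R^{-1}(\hat\Phi-\Phi)R^{-1}\|_{\rm op}\le n^{-2}.$$
By Weyl's inequality, all eigenvalues of $R^{-1}\hat\Phi R^{-1}$ after the first $S$ are at most $n^{-2}$. Therefore
$$\|\mathbb EYR^{-1}v\|^2=v^\top R^{-1}\Phi R^{-1}v\le2n^{-2}|R\xi|^2 .$$

**Error from truncation:** Since $\mathbb E\langle|YW|^2\rangle=\operatorname{tr}(W^\top\Sigma W)\le S$,
$$\|\mathbb E(YW-Z_{c'})\theta'\|_1\le\mathbb E\big\langle|YW|\,\mathbf 1\{|YW|>n\}\big\rangle|\theta'|\le S|R\xi|/n.$$
Adding the three errors proves (A.5). □

The eigenvalues of $R$ lie between $1/n$ and a polynomial, and the constants in Lemma A.3 have slack. The lemma therefore survives exponentially small changes to $\hat\Phi$, $W$ and $\Gamma_e$. It suffices to compute the square root and a backward-stable eigendecomposition to polynomially many bits.

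### A.5 Proof of Lemma (A.4)

*Proof.* Fix a deterministic optimal solo policy. Consider the paths $\tau$ of edges from $\{s_1\}$ whose actions agree with this policy. Each path records its observations, so it determines the next action.

Start from $x_\emptyset=1$, $\theta_\emptyset=0$ and $d_\emptyset=1$, and set
$$x_{\tau e}=p_ex_\tau,\qquad\theta_{\tau e}=\Gamma_e(\theta_\tau,x_\tau),\qquad d_{\tau e}=T_ed_\tau .$$
Here $d_\tau$ is the density of the lone agent on the event that it has followed $\tau$. Let $x(c,a)$ and $\theta(c,a)$ be the sums over paths that end in $c$ and have next action $a$. By linearity, (3.1) holds.

**Feasibility:** Let $E_h=\sum_\tau|\theta_\tau|^2/x_\tau$, summed over paths that end in layer $h$. Let $\beta_h$ be the contribution of layer $h$ to $\beta=\beta(x)$. Recall that
$$Y_e(\theta;x)=\chi_e\hat T_eZ_c\theta+x\,\chi_e(\hat T_e1-p_e).$$
Divide (A.4) by $\sqrt{p_ex_\tau}$ and apply Minkowski's inequality over all pairs $(\tau,e)$. Using (A.3), the first claim of Lemma A.3, and $\sum_e1/p_e\le nSO$, we obtain
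$$\sqrt{E_{h+1}}\le(1+\rho)\sqrt{E_h}+\sqrt{\beta_h}+2\sqrt{SO/n}\,\big(\sqrt{E_h}+\sqrt{1.2}\big).$$
Our assumption on $n$ gives $2\sqrt{SO/n}\le\rho$. Since $E_1=0$, it follows that
$$E_h\le e^{0.4}\big(\sqrt{H\beta}+3H\sqrt{SO/n}\big)^2\le3H\beta+27H^2SO/n .$$

Set $y(c,a)=|\theta(c,a)|^2/x(c,a)+x(c,a)/n^2$, with $y(c,a)=0$ if $x(c,a)=0$. The AM–GM inequality gives (3.2). By Cauchy–Schwarz, the sum of $|\theta(c,a)|^2/x(c,a)$ over layer $h$ is at most $E_h$. Summing over $h$ gives (3.3).

**Objective value:** Put $f_\tau=x_\tau+\mathbb EZ_c\theta_\tau$, where $c$ is the last cell of $\tau$. Since $|\theta_\tau|\le x_\tau+|\theta_\tau|^2/x_\tau$, we have $\sum_\tau(|\theta_\tau|+x_\tau)\lesssim1$.

By (A.1) and (A.5), the sum of $\|f_\tau-d_\tau\|_1$ over a layer exceeds the sum over the previous layer by $\lesssim1/n$. Applying (A.5) once more gives
$$\Big|\Psi(x,\theta)-\sum_{\tau,e}r(o)\langle T_ed_\tau\rangle\Big|\lesssim1/n.$$

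The sum in this display is the lone agent's expected reward before its first move that is not an edge. Lemma A.2(d) gives $d_\tau\le(1+\rho)^Hx_\tau\le2x_\tau$. By Lemma A.2(c), such a move occurs with probability at most $2\beta$. The sum is therefore at least $V^*-2H\beta$. □

### A.6 Proof of Lemma (A.5)

*Proof.* Fix the table, and let $d_c$ be the density of the active agent on $c$.

**Part (a):** Each action probability is within a factor $1\pm2\rho$ of $\bar\pi$. Each $T_e1$ is within a factor $1\pm\rho$ of $p_e$. By induction and (3.1), both $d_c/x(c)$ and $d_c\hat\pi(a|\cdot)/x(c,a)$ lie in
$$[(1-3\rho)^H,\ e^{3\rho H}]\subset[1/2,2].$$
When a denominator vanishes, so does its numerator. Such terms are omitted from the quotients below.

**Decomposition of the loss:** Consider the MDP on hidden states that terminates, without reward, at the first move that is not an edge. Let $\bar V$ be the value function of $\bar\pi$ in this MDP, and let $\alpha(s,a)$ be its advantage function. Then $|\alpha|\le H$ and $\sum_a\bar\pi(a|c)\alpha(s,a)=0$ for $s\in c$.

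For any family of densities $f_{c,a}$, define its defect at $c'$ by
$$\Delta_{c'}=\sum_{a'}f_{c',a'}-\sum_{e\text{ into }c'}T_ef_{c,a},$$
where the inflow to the first cell is taken to be $1$. Expanding the advantages gives
$$\sum_er(o)\langle T_ef_{c,a}\rangle-\bar V(s_1)=\sum_{c,a}\langle f_{c,a}\,\alpha(\cdot,a)\rangle+\sum_c\langle\Delta_c\bar V\rangle.\tag{A.6}$$

First apply (A.6) to $f_{c,a}=x(c,a)+\mathbb Eg_{c,a}$. By (3.1) and (A.5), the defects have $\ell_1$ norm $\lesssim1/n$. The reward term also differs from $\Psi$ by $\lesssim1/n$. Hence
$$\Big|\Psi-\bar V(s_1)-\sum_{c,a}\mathbb E\langle g_{c,a}\,\alpha(\cdot,a)\rangle\Big|\lesssim1/n.$$
Next apply it to $f_{c,a}=d_c\hat\pi(a|\cdot)$, which has no defect. By (3.4),
$$\hat V-\bar V(s_1)=\sum_{c,a}\Big\langle\frac{d_c}{x(c)}\,\tilde g_{c,a}\,\alpha(\cdot,a)\Big\rangle .$$
With $z_c=d_c-x(c)$, subtraction gives
$$\Psi-\mathbb E\hat V\lesssim\frac1n+\underbrace{\sum_{c,a}\mathbb E\|g_{c,a}-\tilde g_{c,a}\|_1}_{(1)}+\underbrace{\sum_{c,a}\mathbb E\Big\langle\frac{|z_c|\,|\tilde g_{c,a}|}{x(c)}\Big\rangle}_{(2)} .$$

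**Bound on part (1):** Fix $(c,a)$ and drop it from the notation. Let $\varphi(u)=\min\{|u|,u^2/x\}$, with $\varphi(u)=|u|$ if $x=0$.

If $y\ge x$, then (3.2) with $t=1$ gives $\|\theta\|_\infty\le2y$. Otherwise $\sqrt{y/x}\in[1/n,1)$, so some $t$ in the grid lies between $\sqrt{y/x}$ and $2\sqrt{y/x}$. That choice gives $\|\theta\|_\infty\le\frac52\sqrt{xy}$. In both cases $\varphi(|\theta|)\lesssim y$.

Lemma A.3 now yields
$$\mathbb E\langle\varphi(g)\rangle\le\min\{\mathbb E\|g\|_1,\ \mathbb E\|g\|^2/x\}\le2\varphi(|\theta|)\lesssim y.\tag{A.7}$$
Since $|g-\tilde g|\le\varphi(g)/\rho$, part (1) is $\lesssim\sum_{c,a}y(c,a)$.

**Bound on part (2):** With sums over layer $h$, define
$$u_h^2=\sum_c\frac{\|z_c\|^2}{x(c)},\qquad v_h^2=\sum_{c,a}\frac{\|\tilde g_{c,a}\|^2}{x(c,a)} .$$
By Cauchy–Schwarz, part (2) is at most $\sum_h\mathbb E[u_hv_h]$. Since $\tilde g^2/x\le\varphi(g)$, (A.7) gives $\sum_h\mathbb Ev_h^2\lesssim\sum_{c,a}y(c,a)$.

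It remains to bound $u_h$. Put
$$z_{c,a}=d_c\hat\pi(a|\cdot)-x(c,a)=\bar\pi(a|c)z_c+\frac{d_c}{x(c)}\Big(\tilde g_{c,a}-\bar\pi(a|c)\sum_{a'}\tilde g_{c,a'}\Big).$$
The subtraction inside the last bracket is an orthogonal projection for the weights $1/x(c,a)$. Since $d_c\le2x(c)$,
$$\Big(\sum_{c,a}\|z_{c,a}\|^2/x(c,a)\Big)^{1/2}\le u_h+2v_h.$$
Moreover,
$$z_{c'}=\sum_{e\text{ into }c'}\big[T_ez_{c,a}+x(c,a)(T_e1-p_e)\big].$$
Apply Cauchy–Schwarz with the weights $p_ex(c,a)$, which sum to $x(c')$. Minkowski's inequality and (A.3) then give
$$u_{h+1}\le\sqrt{1+\rho}\,(u_h+2v_h)+\sqrt{\beta(x)} .$$
As $u_1=0$, we obtain $\mathbb Eu_h^2\lesssim\beta(x)+\sum_{c,a}y(c,a)$.

By (3.3), parts (1) and (2) are both $\lesssim\beta(x)+1/n$. □

### A.7 Proof of Theorem (3.1)

*Proof.* **All cohorts are well trained:** Suppose that the first $j$ cohorts are well trained. In a new episode, reveal the agents' whole trajectories in order of their numbers. An agent's rule depends only on earlier cohorts.

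Suppose the episode is regular for the first $j$ maps. By Lemmas A.2(a) and A.5(a), the conditional probabilities of being active at $(s,a)$ then sum to a number in $[\Lambda(s,a)/2,2\Lambda(s,a)]$. Lemma A.1(b) gives (A.2) for the crowd of cohort $j+1$. For the empty crowd, (A.2) is trivial.

Lemma A.1(a) gives the other condition for regularity. In the survey we apply it one layer at a time, conditionally on everything before that layer's transitions.

The row $Y$ has at most $2S^2AO$ entries, each at most $2n$ in absolute value. By the choice of $L$ and Hoeffding's inequality, each estimated entry is within $n^{-4}/(2S^2AO)$ of its mean, except with probability $2e^{-\iota}$. This gives the required accuracy in operator norm.

Every failure event above has probability at most $2e^{-\iota}$. There are at most $J$ cohorts, so one episode involves $\lesssim1$ such events and all of training involves $\lesssim n^{12}$. For $C$ large enough, all cohorts are therefore well trained with probability at least $1-\delta$. In that case, a new episode is regular for all maps with probability at least $1-1/n$. We assume this case from now on.

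**Number of cohorts:** Consider a cohort that receives its full size $m$. Let $(c,a)$ attain the minimum in Algorithm 1, and let $s\in c$ be given by Lemma A.2(b). The cohort increases $\Lambda(s,a)$ by
$$\frac{m\,x(c,a)}{|c|}\ge\frac{D(c,a)+1}{S}\ge\frac{1+\Lambda(s,a)}{300S\iota}.$$
Thus $\sum_{s,a}\log(1+\Lambda(s,a))$ increases by at least $1/(600S\iota)$. This sum never exceeds $HSA\log(1+2n)$. All agents are therefore assigned within $J\lesssim1$ cohorts.

**Loss of a cohort:** The cohort uses an optimal solution of the program. By Lemmas A.4 and A.5(b),
$$V^*-\mathbb E\hat V\lesssim\beta(x)+1/n.$$
Rewards are nonnegative, and irregular episodes cost at most $H/n$. The same bound therefore holds for the true loss of each member.

Let $\eta=\max_{c,a}x(c,a)/(D(c,a)+1)$, so that $\eta\le1.2$. Then $\beta(x)\le HSAB\eta$ and $m\le1+1/\eta$, which gives $m\beta(x)\lesssim1$. Each cohort thus loses $\lesssim1$ in total. Summing over at most $J$ cohorts gives
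$$n\,\big(V^*-V(\sigma)\big)\lesssim1 .$$

**Resources:** Training takes at most $J(1+HL)\lesssim n^{12}$ episodes. The computations are counting, finding connected components, linear algebra to polynomially many bits, and solving rational linear programs of polynomial size. The probabilities in (3.4) can be sampled with exponentially small error. Under $\sigma$, each meeting computes everything from the reports that its own members carry. □

### A.8 Proof of Corollary (3.2)

*Proof.* Let $n'=\min\{n,\lceil K^{1/13}\rceil\}$. Divide the agents into teams of sizes between $n'$ and $2n'$ that ignore one another. Each team runs Algorithm 1 with $\delta=1/(2K)$ and then repeats its protocol.

Per agent, training costs $\lesssim (n')^{12}\lesssim K^{12/13}$, and failure costs at most $H$. The remaining episodes cost $\lesssim K/n'\le K/n+K^{12/13}$. □

## B Proof of the Lower Bound

### B.1 Proof of Theorem (4.1)

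*Proof.* Take a 3-CNF formula with $v$ variables and $m$ clauses, and a number $p\in(0,1]$. We build a POMDP with $S=2m+1$, $A=O=2$ and $H=v+2$.

The first step sends an agent to an idle track with probability $1-p$. Otherwise it sends the agent to the state $(j,\text{unsatisfied})$, for a uniformly random clause $j$. The next $v$ actions assign the variables in order. The second coordinate becomes "satisfied" once the assignment satisfies clause $j$.

Every observation is $0$, except that the last one is $1$ if the agent's clause is satisfied. The reward is $r(o)=o$. If the formula is satisfiable, then $V^*=p$.

**Part (a):** Let $p=1/(2mn)$, and suppose that the formula is unsatisfiable. Condition on a given agent being the only one off the idle track. The meetings and observations before its last action then do not depend on its clause. Its assignment is therefore independent of $j$, and it succeeds with probability at most $1-1/m$.

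The probability that this agent and some other agent both leave the idle track is at most $np^2$. Every controller thus earns at most
$$p\Big(1-\frac1m\Big)+np^2=p-\frac1{4m^2n}$$
per agent.

Choose $n$ polynomial in $m+v$ and large enough that $Qn^{-\gamma}\le1/(8m^2)$. On a satisfiable formula, the assumed controller earns at least $p-1/(8m^2n)$. The two cases differ by an inverse polynomial. Polynomially many independent simulations therefore decide satisfiability with bounded error, and $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Part (b):** Let $p=1$. Nothing seen before the last action depends on any agent's clause. On an unsatisfiable formula, every controller therefore earns at most $1-1/m$.

Choose a polynomial $n$ with $Qn^{-\gamma}\le1/(2m)$. On a satisfiable formula, the assumed controller earns at least $1-1/(2m)$. Simulation again decides satisfiability. □
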